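# Tight bounds on the probability of misclassification in majority voting: the worth of a large majority

Claude

*Autonomous unpublished manuscript*

***Abstract*— A decision supported by almost all voters is commonly trusted more than one supported by a narrow majority. This work quantifies the gain when the voters are $M$ binary classifiers, each fitted to its own $N$ noise-free examples. For a class of VC dimension $d$, we show that the probability that a majority of relative size at least $a$ is wrong is at most of order $(d/N)(1-a+1/M)^{1/d}$. For every nontrivial class, we determine the exact worst-case exponent. It is the reciprocal of an integer, which equals $2$ for boxes and $\lfloor n/2\rfloor+1$ for halfspaces in $\mathbb R^n$. The upper and lower bounds also match in their dependence on the confidence level. For some classes, no choice of accurate base algorithms improves on the exponent $1/d$.**

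***Index Terms*— Statistical learning, Majority voting, Abstention, Multi-agent systems**

## I. Introduction

### A. Binary classification and large majorities

Consider a group of agents, for instance hospitals, each of which has trained a classifier on its own records. A new case is submitted to all of them, and action is taken only if a sufficient fraction agrees. Raising this quorum from 90% to 99% leaves more cases undecided, so the designer needs to know how much reliability it buys.

If the agents erred independently, the probability of a unanimous mistake would decay exponentially in their number. However, independent training does not produce independent errors, because some cases are difficult for everyone. This effect is well known in software reliability [2].

Cobbenhagen *et al.* [1] proposed to study the probability of misclassification $\mathcal C_a$ given that the majority has size at least $a$. They bounded it in terms of the average error and the disagreement of the voters. Their bounds apply to any pool of classifiers, including a pool of identical ones, and they deteriorate as the vote approaches unanimity. This leads to the question of the present work: *if the voters are trained independently, how fast does the error decrease as the majority grows?*

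### B. Contributions: The exact rate at which agreement reduces the error

Votes of independently trained consistent classifiers have been studied in 'Probably Approximately Correct' (PAC) learning. Following Simon [3], Aden-Ali *et al.* [4] proved that the majority of three has expected error $O(d/N)$. Rawal and Zhivotovskiy [5] recently obtained the optimal bound $O((d+\ln(1/\beta))/N)$ at confidence $1-\beta$. These are the results closest to ours. They rest on the overlap of two error regions, and the resulting bounds do not decrease with the quorum or with the number of voters. Abstention by a single learner that holds all the data is a different problem, for which we refer to [6], [7].

We prove the bound $O\big((d\,u^{1/d}+u)/N\big)$, where $u=1-a+\ln(e/\beta)/M$. Up to the constant, the theorem of [5] is the case $M=3$, $a=2/3$. We then introduce an integer $\kappa\le d$, the *consensus dimension* of the class, and show that the worst-case error of every nontrivial class is of order exactly $\min\{1,(u^{1/\kappa}+u)/N\}$. Thus, of order $F^\kappa$ unanimous voters are needed to bring the worst-case error down to $1/(FN)$. Finally, we show that for some classes the exponent $1/d$ is unavoidable even with arbitrary accurate base algorithms.

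The main new ingredient is a bound on the mass of the feature vectors that an algorithm misclassifies for *almost all* training sets. We combine it with the moment method of [5] and an averaging argument of Hoeffding [8].

### C. Structure of the paper

Section II describes the setting and recalls the earlier bounds that we use. Section III states the matching upper and lower bounds and evaluates them for standard classes. Section IV discusses abstaining classifiers and arbitrary base algorithms. The proofs are collected in the appendices.

## II. Preliminaries

### A. Mathematical notation

Let $\Delta=X\times\{0,1\}$ be the set of data points, and let $\mathcal H$ be a class of classifiers $X\to\{0,1\}$ with VC dimension $1\le d<\infty$. The unknown distribution $\mathbb P_\Delta$ is *realizable*: the label of $x$ is $y=h_0(x)$ for some $h_0\in\mathcal H$. We also write $\mathbb P_\Delta$ for the marginal on $X$.

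An algorithm is a map from training sets in $\Delta^N$ to classifiers. It is *consistent* if, on every training set labelled by a member of $\mathcal H$, it returns a member of $\mathcal H$ with no training errors.

The symbols $\mathbb P_\Delta$ and $\mathbb E_\Delta$ refer to new data points, whereas $\Pr$ and $\mathbb E$ refer to the training sets and to any auxiliary randomness. We assume $N\ge2d$ throughout and take measurability for granted.

### B. The pool and the size of the majority

There are $M\ge2$ agents with independent training sets, each drawn from $\mathbb P_\Delta^N$. Agent $c$ applies its own algorithm and obtains the base classifier $\widehat y_c$. The algorithms may differ between agents and, except in Theorem 3, are consistent.

We use the notation of [1] with equal weights. Thus $\widehat y_*$ is the majority vote, $A_Q(x)$ is the fraction of agents in the majority, and $G_Q$ is the average probability of error of the base classifiers. For $a\in(\frac12,1]$, let

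$$\mathcal J_a:=\mathbb P_\Delta\{\widehat y_*(x)\ne y\wedge A_Q(x)\ge a\},\qquad \mathcal C_a:=\frac{\mathcal J_a}{\mathbb P_\Delta\{A_Q(x)\ge a\}},$$

the latter being defined when the denominator is positive. Equivalently, $\mathcal J_a$ is the probability that at least $aM$ agents err. For a confidence parameter $\beta\in(0,1)$, put

$$\varepsilon:=1-a+\frac1M,\qquad u:=\varepsilon+\frac{\ln(1/\beta)}M .$$

Note that $\varepsilon\le1$. For every integer $m$,

$$m>(1-a)M\ \Longrightarrow\ m\ge\max\{(1-a)M,1\}\ge M\varepsilon/2. \tag{1}$$

### C. Consensus dimension

*Definition 1:* Let $k\ge0$ be an integer. A finite set $Z\subseteq X$ is *$k$-neighborly* if there exist $h_0\in\mathcal H$ and $x_0\in X$ with the following property. For every $T\subseteq Z$ with $|T|\le k$, some $h_T\in\mathcal H$ agrees with $h_0$ on $T\cup\{x_0\}$ and disagrees with $h_0$ at every point of $Z\setminus T$.

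The *consensus dimension* $\kappa$ of $\mathcal H$ is the smallest $k\ge1$ for which the $k$-neighborly sets have bounded size.

An agent that has seen $x_0$ and up to $k$ points of a $k$-neighborly set can still be wrong about all its other points. The term is borrowed from neighborly polytopes [9]. A $d$-neighborly set of $d+1$ points would be shattered, with $h_0$ supplying the last labelling. Hence no such set exists. Since subsets of $k$-neighborly sets are $k$-neighborly, it follows that $1\le\kappa\le d$.

### D. Bounds from the literature

The first lemma is a variant of [1, Lemma 5] that remains useful at $a=1$.

*Lemma 1:* It holds that $\mathbb P_\Delta\{A_Q(x)\ge a\}\ge1-2G_Q/\varepsilon$. In particular, if $G_Q\le\varepsilon/4$, then

$$\mathcal J_a\le\mathcal C_a\le2\mathcal J_a. \tag{2}$$

Indeed, $A_Q(x)<a$ implies that more than $(1-a)M$ agents err, and the claim follows from (1) and Markov's inequality.

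By [10] and a union bound, $G_Q=O\big((d\ln(eN/d)+\ln(M/\beta))/N\big)$ with confidence $1-\beta$. So (2) applies with high confidence once $N$ is large, and we state our results for $\mathcal J_a$.

For a consistent algorithm with output $\widehat y$, define

$$p(x_1,\dots,x_j):=\Pr\{\widehat y(x_i)\ne h_0(x_i)\text{ for all }i\le j\},$$

with value $1$ for $j=0$.

*Lemma 2 ([5, Lemma 3.1]):* Let $j\ge0$, and suppose that $p_j:=p(x_1,\dots,x_j)>0$. For all $t\in(0,1]$,

$$\mathbb P_\Delta\Big\{x:\frac{p(x_1,\dots,x_j,x)}{p_j}>t\Big\}\le\frac{160}{tN}\Big(d\ln\frac et+\ln\frac e{p_j}\Big).$$

## III. Main results

### A. Main theorems

Fix integers $1\le k\le d$ and $D>k$ such that no set of $D$ points is $k$-neighborly. Define

$$\Lambda:=D\sum_{j=0}^k\binom{D-1}j,\qquad b:=d\,\Lambda^{1/k},\qquad \varphi(v):=\frac{b\,v^{1/k}+v}N. \tag{3}$$

*Theorem 1:* There is a universal constant $C$ such that, for every realizable distribution and all consistent algorithms, with probability at least $1-\beta$,

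$$\mathcal J_a\le C\,\frac{b\,u^{1/k}+u}N\qquad\text{for all }a\in(\tfrac12,1]. \tag{4}$$

The proof is given in Appendix I. The choice $k=d$, $D=d+1$ is always available and gives $\Lambda=(d+1)2^d\le4^d$. Therefore, with the same confidence,

$$\mathcal J_a\le4C\,\frac{d\,u^{1/d}+u}N. \tag{5}$$

The best exponent is obtained with $k=\kappa$, in which case $b$ can be taken to depend only on $\mathcal H$. The second main result shows that this exponent is exact for every class.

*Theorem 2:* Let $|\mathcal H|\ge3$, $a\in(\frac12,1]$ and $\beta\in(0,\frac12]$. There exist a realizable distribution and a consistent algorithm, used by all agents, such that with probability greater than $\beta$,

$$\mathcal C_a\ge\mathcal J_a\ge\frac1{220}\min\Big\{1,\frac{\kappa\,u^{1/\kappa}+u}N\Big\}. \tag{6}$$

The proof is given in Appendix II. Together, the theorems determine the best PAC bound valid for all consistent algorithms, jointly in $N$, $M$, $a$ and $\beta$, up to a factor that depends only on the class.

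*Remark 1:* Since (4) holds for all $a$ at once, the quorum may be chosen after training.

*Remark 2:* The proof gives $C\approx10^7$, which we have not optimized. Theorem 1 identifies rates. For numerical certificates at moderate sample sizes, the bounds of [1] remain preferable.

### B. Two useful lemmas

The right-hand side in Lemma 2 stays of order $d/N$ as $t\to1$. The following lemma supplies the missing decay.

*Lemma 3 (Persistent errors):* For every consistent algorithm and every $s>0$ with $4(\Lambda s)^{1/k}<1$,

$$\mathbb P_\Delta\{p(x)\ge1-s\}\le\frac{4k(\Lambda s)^{1/k}}N. \tag{7}$$

The idea is as follows. If this region were heavier, then training sets with exactly $j$ points in it would be much more likely than $s$, for each $j\le k$. The algorithm would have to err on almost the whole region even after seeing those points, and this produces a $k$-neighborly set.

The second lemma concerns unanimous errors. For a set $I$ of agents, let $U_I:=\mathbb P_\Delta\{\widehat y_c(x)\ne y\text{ for all }c\in I\}$.

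*Lemma 4:* If $r=|I|\ge2$, then for every integer $q\ge1$,

$$\big(\mathbb E[U_I^q]\big)^{1/q}\le C_0\,\varphi(q/r),\qquad C_0:=40960. \tag{8}$$

For $r=2$ and $k=d$, this is [5, Proposition 2.2] up to the constant.

### C. Comparison of classes

Besides two standard classes, we use the following one. The feature set is the disjoint union of the planes $\mathbb F_L^2$ over all primes $L>d$. The class $\mathcal H_d$ consists of the indicators $h_f$ of the graphs $\{(s,f(s)):s\in\mathbb F_L\}$, where $f$ is a polynomial of degree less than $d$ over one of these fields.

*Proposition 1:*

1. Axis-parallel boxes in $\mathbb R^n$ have $\kappa=2$.
2. Halfspaces in $\mathbb R^n$ have $\kappa=\lfloor n/2\rfloor+1$, and for $k=\kappa$ one can take $b\le2048\kappa$.
3. The class $\mathcal H_d$ has VC dimension $d$ and $\kappa=d$.

The proof is given in Appendix IV. The table lists the resulting worst-case order of the probability of a unanimous mistake at fixed $\beta$. In the last two rows, the upper and lower bounds match up to factors independent of the dimension.

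| Class | VC dimension | $\kappa$ | Order of $\mathcal J_1$ |
|---|---|---|---|
| Half-lines in $\mathbb R$ | $2$ | $1$ | $M^{-1}/N$ |
| Boxes in $\mathbb R^n$, $n$ fixed | $2n$ | $2$ | $M^{-1/2}/N$ |
| Halfspaces in $\mathbb R^n$ | $n+1$ | $\lfloor n/2\rfloor+1$ | $nM^{-1/(\lfloor n/2\rfloor+1)}/N$ |
| $\mathcal H_d$ | $d$ | $d$ | $dM^{-1/d}/N$ |

The VC dimension therefore does not determine the value of agreement. With four features, as in the banknote example of [1], boxes have VC dimension $8$ and halfspaces have VC dimension $5$. Yet the unanimous error decays as $M^{-1/2}$ for boxes and only as $M^{-1/3}$ for halfspaces.

## IV. Consequences for abstaining classifiers

A vote that abstains whenever $A_Q(x)<a$ errs with probability $\mathcal J_a$, and Lemma 1 bounds how often it abstains. Theorems 1 and 2 give two design rules.

Firstly, for a quorum $a<1$, the worst-case error stops improving, apart from constant factors, once $M$ exceeds $\ln(e/\beta)/(1-a)$. Further agents help only if the quorum is raised as well.

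Secondly, for a fixed class and confidence, an optimal learner that holds all $MN$ examples and never abstains has error of order $1/(MN)$ [11]. The worst-case error of the unanimous vote is larger by a factor of order $M^{1-1/\kappa}$. Unanimity thus keeps pace with pooling the data if and only if $\kappa=1$.

Theorem 2 selects an unfavourable consistent algorithm, so one may ask whether better base algorithms escape the slow rate. Some requirement on their accuracy is needed here, because a pool split evenly between the two constant classifiers always abstains. We impose the condition of Lemma 1, in expectation and with a smaller constant.

*Theorem 3:* Let $\mathcal H=\mathcal H_d$ and $a\in(\frac12,1]$. Let the agents use arbitrary algorithms, whose outputs need not fit the data or belong to $\mathcal H_d$. If $\mathbb E[G_Q]\le\varepsilon/32$ for every realizable distribution, then for some realizable distribution,

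$$\mathbb E[\mathcal J_a]\ge\frac{d\,\varepsilon^{1/d}}{16eN}. \tag{9}$$

The proof is given in Appendix III. Consistent algorithms meet the hypothesis for large $N$, and integrating (5) over $\beta$ shows that they achieve $\mathbb E[\mathcal J_a]=O(d\,\varepsilon^{1/d}/N)$. On $\mathcal H_d$, they are then optimal among accurate voters up to a universal constant.

## V. Conclusion

We determined how the worst-case error of a majority vote depends on the size of the majority when the voters are trained independently on noise-free data. The error decreases polynomially in the distance from unanimity, and the exponent is the reciprocal of the consensus dimension. For some classes, this rate cannot be improved by any accurate base algorithms. We leave open whether specially designed algorithms can improve the exponent for halfspaces or boxes, and what the corresponding rate is for noisy labels.

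## Appendix I: Proof of Theorem 1

We prove Lemmas 3 and 4 and then pass from unanimous subsets of agents to a general quorum.

*Proof of Lemma 3:* Let $R:=\{x:p(x)\ge1-s\}$ and $\mu:=\mathbb P_\Delta\{R\}$, and suppose that (7) fails. Put $\lambda:=\min\{N\mu,k\}$ and $\nu:=\lambda/N$. By the assumption on $s$ and since $N\ge2k$,

$$\lambda>4k(\Lambda s)^{1/k},\qquad \nu\le\min\{\mu,\tfrac12\}.$$

Let $\mathbb P_R$ be $\mathbb P_\Delta$ conditioned on $R$. Since $\nu\le\mu$, we can write $\mathbb P_\Delta=\nu\mathbb P_R+(1-\nu)\mathbb P'$ for a probability distribution $\mathbb P'$. A training set can thus be generated by marking each of its $N$ positions independently with probability $\nu$, and drawing the marked entries from $\mathbb P_R$ and the others from $\mathbb P'$.

Let $K$ be the number of marks. For $0\le j\le k$ we have $\binom Nj\ge(N/k)^j$, and $1-\nu\ge4^{-\nu}$ because $\nu\le\frac12$. Hence

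$$\Pr\{K=j\}\ge(\lambda/k)^j\,4^{-\lambda}\ge\Big(\frac\lambda{4k}\Big)^k>\Lambda s .$$

If $z\sim\mathbb P_R$ is independent of the training set, then $\Pr\{\widehat y(z)=h_0(z)\}\le s$ by the definition of $R$. Consequently,

$$\Pr\{\widehat y(z)=h_0(z)\mid K=j\}<1/\Lambda,\qquad 0\le j\le k. \tag{10}$$

Now draw $z_1,\dots,z_D\sim\mathbb P_R$ and $x_0\sim\mathbb P'$ independently. For each $T\subseteq\{1,\dots,D\}$ with $|T|\le k$, build a training set as follows. Place the points $z_i$, $i\in T$, in a uniformly random set of $|T|$ positions. Place $x_0$ in the first remaining position, fill the others with fresh draws from $\mathbb P'$, and label all entries by $h_0$. Let $h_T$ be the output of the algorithm.

This training set has the law of a training set conditioned on $K=|T|$, and it is independent of $z_i$ for $i\notin T$. There are exactly $\Lambda$ pairs $(T,i)$ with $i\notin T$. By (10) and a union bound, there is an outcome in which $h_T(z_i)\ne h_0(z_i)$ for all these pairs.

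By consistency, $h_T$ agrees with $h_0$ at $x_0$ and at $z_i$ for $i\in T$. Taking $T=\{i\}$ shows that the points $z_i$ are distinct. They therefore form a $k$-neighborly set of size $D$, a contradiction. ■

*Proof of Lemma 4:* Let $x_1,\dots,x_q$ be independent draws from $\mathbb P_\Delta$, and let $p^{(c)}$ be the function $p$ of agent $c$. As in [4], [5], Fubini's theorem and the independence of the training sets express the moment through these functions. Together with Hölder's inequality, this gives

$$\mathbb E[U_I^q]=\mathbb E_\Delta\Big[\prod_{c\in I}p^{(c)}(x_1,\dots,x_q)\Big]\le\max_{c\in I}\mathbb E_\Delta\big[p^{(c)}(x_1,\dots,x_q)^r\big].$$

Fix an agent, and write $p_j:=p(x_1,\dots,x_j)$ and $S_j:=-\ln p_j$, so that $0=S_0\le S_1\le\cdots$. It suffices to show that $\mathbb E_\Delta[p_q^r]\le(C_0\varphi(q/r))^q$. When $p_j>0$, Lemma 2 with $t=e^{-v}$ yields, for $v\ge0$,

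$$\mathbb P_\Delta\{S_{j+1}-S_j<v\mid x_1,\dots,x_j\}\le320(1+v)e^v\,\frac{d+S_j}N. \tag{11}$$

*Case $q\le r/2$.* We first show that, for all $s>0$,

$$\mathbb P_\Delta\{S_1<s\}\le2560\,b\,s^{1/k}e^{3s/2}/N. \tag{12}$$

If $4(\Lambda s)^{1/k}<1$, this follows from Lemma 3, because $e^{-s}\ge1-s$ and $k\le d$. Otherwise $d\le4bs^{1/k}$, and it follows from (11) with $j=0$ and the inequality $1+s\le2e^{s/2}$.

Let $\rho:=r/q\ge2$. Since $\rho-\frac32\ge\rho/4$, (12) gives

$$\begin{aligned}\mathbb E_\Delta[p(x)^\rho]&=\int_0^\infty\rho e^{-\rho s}\,\mathbb P_\Delta\{S_1<s\}\,ds\le\frac{2560\,b}N\int_0^\infty\rho e^{-\rho s/4}s^{1/k}\,ds\\&=\frac{10240\,b}N\Big(\frac4\rho\Big)^{1/k}\Gamma\Big(1+\frac1k\Big)\le C_0\,\varphi(1/\rho).\end{aligned}$$

Moreover, $p_q\le\min_ip(x_i)$, so $p_q^r\le\prod_{i=1}^qp(x_i)^\rho$. The claim follows from the independence of the $x_i$.

*Case $q>r/2$.* We use a variant of the recursion in [5]. When $p_j>0$, (11) implies

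$$\begin{aligned}\mathbb E_\Delta\big[(p_{j+1}/p_j)^{3/2}\mid x_1,\dots,x_j\big]&\le320\,\frac{d+S_j}N\int_0^\infty\tfrac32(1+v)e^{-v/2}\,dv\\&=2880\,\frac{d+S_j}N.\end{aligned}$$

Define $F_j:=p_j^{3/2}(d+S_j)^{-j}$, with $F_j:=0$ if $p_j=0$. If $p_j=0$, then $F_{j+1}=0$. Otherwise, $S_{j+1}\ge S_j$ gives

$$F_{j+1}\le F_j\,\frac{(p_{j+1}/p_j)^{3/2}}{d+S_j}.$$

Since $F_0=1$, induction yields $\mathbb E_\Delta[F_q]\le(2880/N)^q$. Using $r-\frac32\ge r/4$, we obtain for $p_q>0$

$$p_q^r\le F_q\big[(d+S_q)e^{-rS_q/(4q)}\big]^q\le F_q\,(d+4q/r)^q .$$

Finally, $q/r>\frac12$ implies $d\le b\le2b(q/r)^{1/k}$. Hence $2880(d+4q/r)/N\le C_0\varphi(q/r)$, as required. ■

*Proof of Theorem 1:* For a set $I$ of $r\ge2$ agents, let $\xi_I$ be the smallest integer $q\ge1$ such that $U_I\le eC_0\varphi(q/r)$. Lemma 4 and Markov's inequality give $\Pr\{\xi_I>q\}\le e^{-q}$. Therefore

$$\mathbb E[e^{\xi_I/2}]\le\sum_{q\ge1}e^{q/2}e^{-(q-1)}<e^2 .$$

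Let $\bar\xi_r$ be the average of $\xi_I$ over all sets of $r$ agents, and let $g:=\lfloor M/r\rfloor\ge M/(2r)$. As in [8, Section 5], $g\bar\xi_r$ is the average of $\xi_{I_1}+\dots+\xi_{I_g}$ over all families of $g$ disjoint such sets. Within a family, the summands are independent. Jensen's inequality thus yields $\mathbb E[e^{g\bar\xi_r/2}]\le e^{2g}$, and so

$$\Pr\{\bar\xi_r>6+2\ln(1/\beta)/g\}\le\beta e^{-g}.$$

As $r$ ranges over the powers of two in $[2,M]$, the values of $g$ are distinct positive integers. Since $\sum_{g\ge1}e^{-g}<1$, with probability at least $1-\beta$ all these $r$ satisfy

$$\frac{\bar\xi_r}r\le\frac6r+\frac{4\ln(1/\beta)}M. \tag{13}$$

Assume (13) and take any $a\in(\frac12,1]$. Let $r$ be the largest power of two not exceeding $\max\{2,1/(2\varepsilon)\}$. Then $2\le r\le M$ and $1/r\le4\varepsilon$, so $\bar\xi_r/r\le24u$.

Consider a feature vector at which $m\ge aM$ agents err. We claim that a uniformly random set of $r$ agents is unanimously wrong there with probability at least $\frac14$. If $r>2$, the set contains a correct agent with probability at most $r(1-a)\le\frac12$. If $r=2$, then $m\ge(M+1)/2$ gives $m(m-1)/(M(M-1))\ge\frac14$.

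Integrating this claim and using that $\varphi$ is concave and increasing with $\varphi(0)=0$, we obtain

$$\mathcal J_a\le4\binom Mr^{-1}\sum_{|I|=r}U_I\le4eC_0\,\varphi(\bar\xi_r/r)\le96eC_0\,\varphi(u).$$

This is (4) with $C=96eC_0$. ■

## Appendix II: Proof of Theorem 2

There is a nonempty $(\kappa-1)$-neighborly set $Z$ with $|Z|\ge2M(\kappa-1)$. For $\kappa\ge2$, this follows from the minimality of $\kappa$. For $\kappa=1$, note that among three distinct classifiers there are two that agree at some point $x_0$. These two also disagree at some point $z$, and we take $Z=\{z\}$.

Let $h_0$, $x_0$ and $h_T$ be as in Definition 1. The case $T=\emptyset$ shows that $x_0\notin Z$. For $\mu\in(0,\frac12]$, put mass $1-\mu$ on $x_0$, spread mass $\mu$ uniformly over $Z$, and label by $h_0$.

Call an agent *informed* if at least $\kappa$ of its $N$ training entries lie in $Z$. An informed agent returns $h_0$. Any other agent returns $h_T$, where $T$ is the set of points of $Z$ that it has seen. On training sets that cannot arise from this distribution, any consistent rule is used. This defines a consistent algorithm.

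The number $V$ of informed agents is binomial with parameters $M$ and $\pi$, where

$$\pi\le\binom N\kappa\mu^\kappa\le(eN\mu/\kappa)^\kappa. \tag{14}$$

The uninformed agents together see at most $M(\kappa-1)\le|Z|/2$ points of $Z$, and they all err on the rest of $Z$. Thus $V\le(1-a)M$ implies $\mathcal J_a\ge\mu/2$.

Put $\ell:=\ln(1/\beta)/M$. We show that each of the following three choices of $\mu$ gives $\Pr\{V\le(1-a)M\}>\beta$, using $1-t\ge e^{-2t}$ on $[0,\frac12]$.

1. Let $\mu=\kappa\varepsilon^{1/\kappa}/(8eN)$. Then $\pi\le\varepsilon/8$. By (1) and Markov's inequality, $\Pr\{V>(1-a)M\}\le\frac14$.
2. Let $\mu=\kappa\min\{\ell,1\}^{1/\kappa}/(8eN)$. Then $\pi\le\min\{\ell,1\}/8$, and $\Pr\{V=0\}\ge e^{-2\pi M}\ge\beta^{1/4}$.
3. Let $\mu=\min\{\frac12,\ell/(4N)\}$. Then $\Pr\{V=0\}\ge(1-\mu)^{NM}\ge\beta^{1/2}$.

We take the largest of the three. It is at least $\min\{\frac12,B/(8eN)\}$, where

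$$B:=\max\big\{\kappa\varepsilon^{1/\kappa},\ \kappa\min\{\ell,1\}^{1/\kappa},\ \ell\big\}.$$

We have $\kappa\ell^{1/\kappa}\le B$ if $\ell\le1$, and $\kappa\ell^{1/\kappa}\le\kappa+\ell\le2B$ otherwise. Since $u=\varepsilon+\ell$ and $\varepsilon\le1$,

$$\kappa u^{1/\kappa}+u\le\kappa\varepsilon^{1/\kappa}+\kappa\ell^{1/\kappa}+\varepsilon+\ell\le5B.$$

As $80e<220$, the inequality $\mathcal J_a\ge\mu/2$ implies (6). ■

## Appendix III: Proof of Theorem 3

The proof uses the property behind Shamir's secret sharing [12]: a uniformly random polynomial of degree less than $d$ takes independent uniform values at any $d$ distinct arguments.

Let $\mu:=d\varepsilon^{1/d}/(8eN)\le\frac12$, and choose a prime $L>d$ with $(3N+1)/L\le\varepsilon/16$. Let $f$ be a uniformly random polynomial of degree less than $d$ over $\mathbb F_L$. Given $f$, a feature vector is *planted* with probability $\mu$, in which case it is uniform on the graph of $f$. Otherwise it is a *background* point, uniform on $\mathbb F_L^2$. Labels are given by $h_f$. Probabilities and expectations below include the draw of $f$.

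Draw $s,t\in\mathbb F_L$ uniformly and independently of each other and of everything else. Set $x:=(s,f(s))$ and $x':=(s,t)$. Fix an agent $c$, and modify its training set by giving all background points the label $0$. Let $\widehat y_c'$ be the resulting output. The modification changes the training set with probability at most $N/L$.

Let $E$ be the event that the agent has at most $d-1$ planted points and that none of them has first coordinate $s$. The estimate (14), with $d$ in place of $\kappa$, shows that $E$ fails with probability at most $\varepsilon/8+N/L$.

Condition on which entries are planted, on their first coordinates, on the background points and on $s$. These data determine $E$ and are independent of $f$. On $E$, the value $f(s)$ is then uniform and independent of the modified training set, just as $t$ is. Hence

$$\Pr\{\widehat y_c'(x)=1\wedge E\}=\Pr\{\widehat y_c'(x')=1\wedge E\}.$$

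Removing $E$ and undoing the modification on both sides gives

$$\Pr\{\widehat y_c(x)=1\}\le\Pr\{\widehat y_c(x')=1\}+\frac\varepsilon8+\frac{3N}L.$$

The point $x'$ has label $1$ with probability $1/L$, and background points carry mass $1-\mu\ge\frac12$. Therefore

$$\Pr\{\widehat y_c(x')=1\}\le2\,\mathbb E\big[\mathbb P_\Delta\{\widehat y_c\ne h_f\}\big]+\frac1L .$$

Averaging over $c$, the expected fraction of agents that are correct at $x$ is at most

$$2\,\mathbb E[G_Q]+\frac\varepsilon8+\frac{3N+1}L\le\frac\varepsilon4.$$

By (1) and Markov's inequality, at least $aM$ agents err at $x$ with probability at least $\frac12$. Since planted points carry mass $\mu$, we have $\mathbb E[\mathcal J_a]\ge\mu/2$ on average over $f$. Some $f$ therefore satisfies (9). ■

## Appendix IV: Proof of Proposition 1

*Boxes.* Let $Z$ be any finite subset of a box $h_0$, and let $x_0$ lie outside the box. A sufficiently small box around $z\in Z$ serves as $h_{\{z\}}$, and a distant box serves as $h_\emptyset$. Thus $\kappa\ge2$.

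Conversely, apply the pigeonhole principle and then the Erdős–Szekeres theorem to each coordinate. This shows that every sufficiently large set contains three points that have the same $h_0$-label and are monotone in every coordinate. Any box containing the outer two contains the middle one. If the common label is $1$, no $h_T$ exists for $T$ equal to the outer pair. If it is $0$, none exists for $T$ consisting of the middle point. Hence $\kappa=2$.

*Halfspaces.* These are the classifiers $\mathbb 1\{w^\top x+w_0\ge0\}$. Put $k:=\lfloor n/2\rfloor+1$. As for cyclic polytopes [9], consider the curve $\gamma(t)=(t,t^2,\dots,t^n)$, on which the affine functions are the polynomials in $t$ of degree at most $n$. Take $x_0=\gamma(0)$, $Z=\{\gamma(1),\dots,\gamma(m)\}$ and

$$h_0=\mathbb 1\{t\ge\tfrac12\},\qquad h_T=\mathbb 1\Big\{\prod_{\gamma(i)\in T}(t-i)^2\le\tfrac12\Big\}\quad(|T|\le k-1).$$

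Then $Z$ is $(k-1)$-neighborly for every $m$, so $\kappa\ge k$.

Among any $D=2n+3$ points, $n+2$ have the same $h_0$-label. By Radon's theorem, these split into two parts with intersecting convex hulls, and the smaller part $T$ has at most $k$ points. No halfspace gives one label to $T$ and the opposite label to the other part, so $h_T$ does not exist. Hence $\kappa=k$. Finally, $\Lambda\le4^D$, $D\le5k$ and $d=n+1\le2k$ give $b\le2048k$.

*The class $\mathcal H_d$.* Two distinct graphs share at most $d-1$ points. A shattered set of $d+1$ points would lie in one graph and meet another in exactly $d$ points. So the VC dimension is at most $d$.

Let $Z$ be the graph of the zero polynomial over $\mathbb F_L$, let $h_0$ be its indicator, and let $x_0$ lie in another plane. For $|T|\le d-1$, the graph of $f(s)=\prod_{(\sigma,0)\in T}(s-\sigma)$ meets $Z$ exactly in $T$. Thus $Z$ is $(d-1)$-neighborly, and $L$ is arbitrarily large, so $\kappa\ge d$. Since $\kappa$ is at most the VC dimension, both equal $d$. ■
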